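# A Short Convergence Proof for Iteratively Reweighted Least Squares with a Logarithmic Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse principal component algorithm of Masák (2017) relies on iteratively reweighted least squares with a logarithmic penalty and a decreasing regularizing parameter. Its convergence theorem states that the steps tend to zero and that all limit points are stationary. We give a simpler proof under the same assumptions. The exponential of the suitably scaled objective decreases in every iteration by at least a fixed multiple of the squared step length. This follows from one chain of three elementary inequalities. No bound on the iterates, lower bound on the weights, or compactness argument is needed.

**Keywords**

IRLS, adaptive ridge, penalized least squares, non-convex penalty, convergence

**JEL code**

C38, C61

## INTRODUCTION

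Iteratively reweighted least squares (IRLS) replaces a non-convex penalized regression problem by a sequence of weighted ridge regressions. Masák (2017) applied it to the penalty $\sum_j\log(\beta_j^2+\delta)$, with $\delta$ lowered during the iterations, in order to compute sparse principal components. The main theorem of that paper, its Proposition 3, asserts that successive differences of the iterates vanish and that their limit points are stationary for the limiting objective.

The obstacle in proving this is that the decrease of the objective controls the step only in a weighted norm, and the weights degenerate when the iterates are large. The proofs known to us therefore work in two passes. They first use descent to confine the iterates to a bounded set, and then use descent again, on that set, to control the steps.

Our contribution is to remove the first pass. Once the objective is exponentiated, its decrease controls the Euclidean length of the step directly, with a constant that depends neither on the data nor on the starting point.

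Section 1 describes the algorithm, states the result and compares the argument with earlier ones. Section 2 gives two examples. The complete proof, which relies on none of the cited results, is in the Appendix.

## 1 METHODS

### 1.1 Notation

Throughout, $\mathbf X\in\mathbb R^{n\times p}$, $\mathbf Y\in\mathbb R^n$ and $\lambda>0$ are arbitrary. In particular, nothing is assumed about the rank of $\mathbf X$. We write $\partial_j$ for the $j$-th partial derivative and put

$$L(\boldsymbol\beta)=\tfrac1\lambda\|\mathbf Y-\mathbf X\boldsymbol\beta\|_2^2 .$$

The function $L$ is non-negative, convex and continuously differentiable.

### 1.2 The penalized problem and the algorithm

For $\delta>0$, the objective and its surrogate are

$$f(\boldsymbol\beta|\delta)=\|\mathbf Y-\mathbf X\boldsymbol\beta\|_2^2+\lambda\sum_{j=1}^p\log(\beta_j^2+\delta),$$

$$g(\boldsymbol\beta,\boldsymbol w|\delta)=\|\mathbf Y-\mathbf X\boldsymbol\beta\|_2^2+\lambda\sum_{j=1}^p\big[w_j(\beta_j^2+\delta)-\log w_j-1\big].$$

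The following is Algorithm 1 of Masák (2017). Its stopping rule is left out because the theorem concerns the infinite sequence.

**Algorithm 1.** Take $\boldsymbol w^{(0)}\in(0,\infty)^p$ and a sequence $\delta_0\ge\delta_1\ge\dots$ with limit $\delta_\star>0$. For $l=0,1,\dots$, compute

$$\boldsymbol\beta^{(l+1)}=\underset{\boldsymbol\beta\in\mathbb R^p}{\arg\min}\;g(\boldsymbol\beta,\boldsymbol w^{(l)}|\delta_l),\tag{1}$$

$$\boldsymbol w^{(l+1)}=\underset{\boldsymbol w\in(0,\infty)^p}{\arg\min}\;g(\boldsymbol\beta^{(l+1)},\boldsymbol w|\delta_{l+1}).\tag{2}$$

### 1.3 The exponentiated objective

We measure progress by the positive numbers

$$E_l=\exp\Big(\tfrac1\lambda f(\boldsymbol\beta^{(l)}|\delta_l)\Big)=e^{L(\boldsymbol\beta^{(l)})}\prod_{j=1}^p\big[(\beta_j^{(l)})^2+\delta_l\big],\qquad l\ge1 .$$

**Proposition 1.** *The iterates of Algorithm 1 satisfy*

$$E_l-E_{l+1}\ \ge\ \delta_\star^{\,p-1}\,\|\boldsymbol\beta^{(l+1)}-\boldsymbol\beta^{(l)}\|_2^2,\qquad l\ge1.\tag{3}$$

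*Moreover, $\|\boldsymbol\beta^{(l+1)}-\boldsymbol\beta^{(l)}\|_2\to0$, and $\nabla f(\boldsymbol\beta^\star|\delta_\star)=\mathbf 0$ at each limit point $\boldsymbol\beta^\star$ of the iterates.*

The second sentence is Proposition 3 of Masák (2017) in full. The idea behind (3) is to complete a square inside each factor of the product, so that the squared step appears there as an addition to $\delta_l$. Multiplying out then releases it with no weight attached. The Appendix carries this out.

**Remark 1.** The other facts obtained in the course of the original proof are now by-products. The values $f(\boldsymbol\beta^{(l)}|\delta_l)=\lambda\log E_l$ are non-increasing by (3). Multiplying out the product in $E_l$ gives $\delta_\star^{\,p-1}\|\boldsymbol\beta^{(l)}\|_2^2\le E_l\le E_1$, so the iterates are bounded and limit points exist.

### 1.4 Connections to previous work

For constant $\delta_l$, Algorithm 1 is the adaptive ridge procedure studied by Frommlet and Nuel (2016). Convergence of IRLS under a decreasing smoothing parameter is treated, in the setting of robust estimation, by Peng et al. (2023). We know two routes to a theorem of the present kind.

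The first is taken by Daubechies et al. (2010, Lemmas 4.4 and 5.1) and Lai et al. (2013) for other penalties, and by Masák (2017). In its shortest form it has four stages:

- (a) show that $f$ decreases by at least $\lambda\sum_jw_j^{(l)}(\beta_j^{(l+1)}-\beta_j^{(l)})^2$;
- (b) combine this monotonicity with the growth of the penalty to bound the iterates, and hence to bound the weights away from zero;
- (c) insert that bound back into (a) to get an inequality in the Euclidean norm;
- (d) sum over $l$ and pass to the limit in the optimality condition.

Our proof reaches the outcome of (c) by a computation about as long as (a) alone. Stages (b) and (c) disappear, and (d) is unchanged.

The second route is the compactness theory of descent and majorization-minimization algorithms (Zangwill, 1969; Meyer, 1976; see Lange et al., 2021, Section 2.1), adapted to a varying $\delta_l$. One proves descent, deduces boundedness, and extracts a convergent subsequence of pairs of consecutive iterates. Both members of the limiting pair are then shown to minimize the same strictly convex surrogate, so they coincide. This also needs two passes, and it gives no estimate of the steps. For a fixed objective, Razaviyayn et al. (2013, Theorem 1) obtain stationarity without compactness, but that theorem does not assert that the steps vanish. Voronin and Daubechies (2015) control the steps without first bounding the iterates, but they rely on a proximal term, which Algorithm 1 does not have.

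Several of our ingredients are old. Pairing the optimality condition with the step is the device of Lemma 5 in Masák (2017). The inequality $e^t\ge1+t$ is the tangent bound for the logarithm on which the surrogate $g$ is built. As we recall it, the product $\prod_j|\beta_j|$ already serves as a descent function in Gorodnitsky and Rao (1997), for the equality-constrained iteration with $\delta=0$. Multiplicative forms of logarithmic potentials are also familiar in linear programming (Iri and Imai, 1986). What we have not found in the literature is inequality (3), or its use to dispense with the bound on the iterates.

## 2 EXAMPLES

Neither example is needed for the proof.

### 2.1 Why the objective is exponentiated

The objective itself satisfies no analogue of (3) with a positive constant depending only on $p$, $\lambda$ and $\{\delta_l\}$. Let $n=p=1$, $\lambda=1$ and $\delta_l\equiv1$. For $t>0$ take $Y=1$, $X=1/t$ and $w^{(0)}=1/t^2$. Then

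$$\beta^{(1)}=\frac t2,\qquad \beta^{(2)}=\frac{t(t^2+4)}{5t^2+4}.$$

As $t\to\infty$, the squared step is asymptotic to $0.09\,t^2$, whereas the decrease of the objective stays bounded:

$$f(\beta^{(1)}|1)-f(\beta^{(2)}|1)\to\tfrac14-\tfrac{16}{25}+\log\tfrac{25}4 .$$

This is why the first route of Section 1.4 has to estimate the size of the iterates. The decrease of the exponential has the right order, since

$$E_1-E_2\sim\big(\tfrac14e^{1/4}-\tfrac1{25}e^{16/25}\big)t^2\approx0.245\,t^2 .$$

### 2.2 Penalized likelihood

Masák (2017) suggests a multinomial likelihood as an alternative to the sum of squares. The Appendix uses only that $L$ is non-negative, convex and continuously differentiable. Proposition 1 therefore holds, with the same proof, when $\|\mathbf Y-\mathbf X\boldsymbol\beta\|_2^2$ is replaced in $f$ and $g$ by $\lambda L(\boldsymbol\beta)$ for any such $L$. This covers the negative log-likelihoods of logistic and multinomial logistic regression.

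## DISCUSSION AND CONCLUSION

The convergence theorem for Algorithm 1 follows from the single inequality (3), whose proof uses the convexity of the loss, the bound $e^t\ge1+t$ and the expansion of a product. The constant $\delta_\star^{\,p-1}$ is explicit but can be very small, so (3) should not be read as a realistic estimate of running time. Like the original theorem, Proposition 1 concerns the penalized regression step. It makes no claim about global optimality or about the outer iteration of the sparse principal component algorithm.

## References

DAUBECHIES, I., DEVORE, R., FORNASIER, M., GÜNTÜRK, C. S. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 2010, 63(1), pp. 1–38.

FROMMLET, F. AND NUEL, G. An adaptive ridge procedure for $L_0$ regularization. *PLoS ONE*, 2016, 11(2), e0148620.

GORODNITSKY, I. F. AND RAO, B. D. Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm. *IEEE Transactions on Signal Processing*, 1997, 45(3), pp. 600–616.

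IRI, M. AND IMAI, H. A multiplicative barrier function method for linear programming. *Algorithmica*, 1986, 1, pp. 455–482.

LAI, M.-J., XU, Y., YIN, W. Improved iteratively reweighted least squares for unconstrained smoothed $\ell_q$ minimization. *SIAM Journal on Numerical Analysis*, 2013, 51(2), pp. 927–957.

LANGE, K., WON, J.-H., LANDEROS, A., ZHOU, H. *Nonconvex optimization via MM algorithms: convergence theory*. arXiv:2106.02805, 2021.

MASÁK, T. Iteratively reweighted least squares algorithm for sparse principal component analysis with application to voting records. *Statistika: Statistics and Economy Journal*, 2017, 97(3).

MEYER, R. R. Sufficient conditions for the convergence of monotonic mathematical programming algorithms. *Journal of Computer and System Sciences*, 1976, 12(1), pp. 108–121.

PENG, L., KÜMMERLE, C., VIDAL, R. On the convergence of IRLS and its variants in outlier-robust estimation. *Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 2023.

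RAZAVIYAYN, M., HONG, M., LUO, Z.-Q. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 2013, 23(2), pp. 1126–1153.

VORONIN, S. AND DAUBECHIES, I. *An iteratively reweighted least squares algorithm for sparse regularization*. arXiv:1511.08970, 2015.

ZANGWILL, W. I. *Nonlinear programming: a unified approach*. Prentice-Hall, 1969.

## APPENDIX

**Proof of Proposition 1.** Problem (1) is strongly convex, so it has a unique solution. For $c>0$, the function $w\mapsto cw-\log w$ is minimized exactly at $w=1/c$, so (2) gives $w_j^{(l)}=1/[(\beta_j^{(l)})^2+\delta_l]$ for $l\ge1$. The optimality condition for (1) thus reads

$$\partial_jL(\boldsymbol\beta^{(l+1)})+\frac{2\beta_j^{(l+1)}}{(\beta_j^{(l)})^2+\delta_l}=0,\qquad j=1,\dots,p,\quad l\ge1.\tag{4}$$

Fix $l\ge1$ and write $\mathbf a=\boldsymbol\beta^{(l)}$, $\mathbf b=\boldsymbol\beta^{(l+1)}$ and $u_j=a_j^2+\delta_l$. Then

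$$\begin{aligned}
E_l=e^{L(\mathbf a)}\prod_{j=1}^p u_j
&\ \ge\ e^{L(\mathbf b)}\prod_{j=1}^p u_j\,e^{2b_j(b_j-a_j)/u_j}\\
&\ \ge\ e^{L(\mathbf b)}\prod_{j=1}^p\big[(b_j^2+\delta_l)+(b_j-a_j)^2\big]\\
&\ \ge\ E_{l+1}+\delta_\star^{\,p-1}\|\mathbf b-\mathbf a\|_2^2 .
\end{aligned}$$

The first inequality is convexity, $L(\mathbf a)\ge L(\mathbf b)+\nabla L(\mathbf b)^\top(\mathbf a-\mathbf b)$, with the gradient taken from (4). The second is $e^t\ge1+t$ in each factor, together with

$$u_j+2b_j(b_j-a_j)=(b_j^2+\delta_l)+(b_j-a_j)^2>0 .$$

For the third, multiply out, keep the terms containing at most one factor $(b_j-a_j)^2$, and use $\delta_l\ge\delta_{l+1}\ge\delta_\star$ and $e^{L(\mathbf b)}\ge1$. This proves (3).

Since every $E_l$ is positive, summing (3) gives $\sum_{l\ge1}\|\boldsymbol\beta^{(l+1)}-\boldsymbol\beta^{(l)}\|_2^2\le E_1/\delta_\star^{\,p-1}$. Hence the steps tend to zero. If $\boldsymbol\beta^{(l)}\to\boldsymbol\beta^\star$ along a subsequence, then $\boldsymbol\beta^{(l+1)}\to\boldsymbol\beta^\star$ along it as well, and (4) becomes in the limit

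$$0=\partial_jL(\boldsymbol\beta^\star)+\frac{2\beta_j^\star}{(\beta_j^\star)^2+\delta_\star}=\frac1\lambda\,\partial_jf(\boldsymbol\beta^\star|\delta_\star),\qquad j=1,\dots,p.\qquad\blacksquare$$
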